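# AN EXACT DRIFT CONDITION FOR THE CONVERGENCE OF STOCHASTIC DESCENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

We study descent algorithms on a compact set when the objective is replaced by random approximations that converge to it uniformly with probability one. A theorem of Shapiro and Wardi bounds the limiting values of closed Markovian algorithms in this setting, but leaves open whether the values converge and whether the accumulation points are stationary. We give a condition on the first two conditional moments of the increments of the approximations. If it holds, the values converge for every nonanticipative algorithm that descends on the current approximation, whatever memory it uses. For closed descent algorithms of this kind whose states stay in a compact set, every accumulation point is then stationary, with no assumption on the stationary values. If the condition fails, both conclusions fail with positive probability for a closed Markovian algorithm on a problem with two more variables and the same approximation errors.

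Cumulative averages of iid integrable Lipschitz functions satisfy the condition, for arbitrary adaptive sample sizes tending to infinity, if the Lipschitz constant has a finite $k\log\log k$ moment. The iterated logarithm cannot be replaced by anything of smaller order. As an application, bounded runs of the unmodified BFGS method on such averages of smooth convex functions approach the optimal value. When the approximations are only known to converge, BFGS can fail even on quadratics in the plane.

*Key words.* Descent methods, sample average approximation, closed mappings, martingales, quasi-Newton methods.

## 1. Introduction.

This paper asks which approximation schemes preserve the convergence of descent algorithms. The answer is a single condition on the scheme, which makes no reference to the algorithm.

Suppose that a function $f$ is to be minimized, and that iteration $n$ has access only to an estimate $f_n$, typically an average of $M(n)$ simulation outputs. Shapiro and Wardi (1996, Theorem 2.1) considered Markovian algorithms $\theta_{n+1}\in\mathcal A(f_n,\theta_n)$ that are closed at $f$ and have a continuous descent function $\Delta$ relative to a closed set $S$ of stationary points. Under compactness assumptions they proved that $f_n\to f$ implies

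$$\limsup_{n\to\infty}\Delta(\theta_n)\le\sup_{\theta\in S}\Delta(\theta).\tag{1.1}$$

With exact evaluations, Zangwill's (1969) theorem says much more: $\Delta(\theta_n)$ converges and all accumulation points lie in $S$. The bound (1.1) gives this only in special cases, and Shapiro and Wardi's result for line search methods assumes that every stationary point is a global minimizer. They also listed non-Markovian algorithms, including quasi-Newton methods and methods with adaptive precision, as an open problem.

Later work has recovered Zangwill's conclusion in two ways. The first is to assume that $\Delta(S)$ has empty interior; see Fort and Moulines (2003) and Benaïm, Hofbauer and Sorin (2005, 2012). This Sard condition can fail for continuously differentiable functions of two variables (Whitney, 1935). The second is to show that $f_n(\theta_n)$ is a quasi-martingale, or an almost supermartingale in the sense of Robbins and Siegmund (1971). This was done for cumulative averages by Mairal, Bach, Ponce and Sapiro (2010), and developed by Mairal (2013), Razaviyayn, Sanjabi and Luo (2016), Le Thi, Huynh, Pham Dinh and Luu (2022), and Liu, Cui and Pang (2022). These papers are the closest to ours, and we borrow from them the idea of tracking the current approximation at the current iterate. They give sufficient conditions for particular surrogate methods, under boundedness or higher moment assumptions.

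Our main result (Theorems 2.1 and 2.2) is a necessary and sufficient condition. Let $b_n(\theta)$ and $w_n(\theta)$ be the first and second conditional moments of the suitably normalized increment of the approximations at $\theta$. The condition is that, with probability one (w.p.1),

$$\sum_n\max_\theta\{b_n(\theta)-\lambda w_n(\theta)\}<\infty\quad\text{for some }\lambda.$$

It is strictly weaker than summability of $\max_\theta b_n(\theta)$, which is what the quasi-martingale argument uses. Sufficiency concerns algorithms that descend on the current approximation, up to summable tolerances, and do not use future samples. The bound (1.1) needs neither property, and we retain it without them. Necessity concerns the class of all such algorithms and all problems with the given errors; a particular algorithm may converge without the condition.

For cumulative iid averages, the condition holds under assumptions that exceed those of the uniform law of large numbers only by iterated logarithms, and both logarithms are needed (Theorem 3.1 and Proposition 3.1). The sample sizes may grow to infinity arbitrarily slowly and may be chosen by the algorithm. This settles the adaptive precision question for descent methods on such averages. For the BFGS method we obtain two results. Its bounded runs on such averages of smooth convex functions approach the optimal value, yet (1.1) is false for it if we only know that $f_n\to f$. Earlier analyses of BFGS with errors, such as Xie, Byrd and Nocedal (2020) and Menickelly, Wild and Xie (2023), modify the method.

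Section 2 contains the general theorem and its converse. Sample averages are treated in §3, and line search and BFGS methods in §4. Some remaining questions are collected in §5.

## 2. Convergence of descent sequences.

Let $\Theta\subset\mathbb R^m$ be nonempty and compact, let $\|\cdot\|$ denote the sup-norm on $C(\Theta)$, and fix a deterministic $\Delta\in C(\Theta)$. The functions $f_n$ and $f$ belong to a normed space $\mathcal X$.

An *algorithm* is a point-to-set mapping $\mathcal A:\mathcal X\times Z\to2^Z$, where $Z$ is a metric space of states equipped with a continuous map $\theta:Z\to\Theta$. It generates states $z_{n+1}\in\mathcal A(f_n,z_n)$ and iterates $\theta_n=\theta(z_n)$. The state may carry memory; the Markovian case is $Z=\Theta$. An *orbit* is an infinite sequence with $z^{j+1}\in\mathcal A(f,z^j)$ for all $j\ge0$.

DEFINITION 2.1. The algorithm is *closed at $f$* if $\phi_n\to f$, $z_n\to z$, $z_n'\to z'$ and $z_n'\in\mathcal A(\phi_n,z_n)$ imply $z'\in\mathcal A(f,z)$. We call $\Delta$ a *descent function* with respect to $f$ and $S\subset\Theta$ if:

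(i) $\Delta(\theta(z'))\le\Delta(\theta(z))$ whenever $z'\in\mathcal A(f,z)$.

(ii) Every orbit along which $\Delta$ is constant has $\theta(z^0)\in S$.

Property (ii) is LaSalle's relaxation of strict descent outside $S$, and it permits null steps.

Now let $\{\mathcal F_n\}$ be a complete filtration, and let $\Delta_n$ be $\mathcal F_n$-measurable random elements of $C(\Theta)$ such that $\|\Delta_n-\Delta\|\to0$ w.p.1. Usually $\Delta_n=f_n$ and $\Delta=f$.

DEFINITION 2.2. A sequence $\{\theta_n\}$ in $\Theta$ is *nonanticipative* if $\theta_n$ and $\theta_{n+1}$ are $\mathcal F_n$-measurable for each $n$. It is a *descent sequence* for $\{\Delta_n\}$ if, in addition, the observed decreases

$$d_n=\Delta_n(\theta_n)-\Delta_n(\theta_{n+1})$$

satisfy $\sum_n d_n^-<\infty$ w.p.1, where $d^\pm=\max\{\pm d,0\}$.

Adding a constant to $\Delta_n$ does not change $d_n$. We therefore fix $\theta^\circ\in\Theta$ and put

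$$\bar\Delta_n=\Delta_n-\Delta_n(\theta^\circ),\qquad U_n=\bar\Delta_{n+1}-\bar\Delta_n,\qquad \tilde U_n=U_n\mathbf 1\{\|U_n\|\le1\}.$$

Note that $\|U_n\|\to0$ w.p.1. Define

$$b_n=\mathbb E\{\tilde U_n\mid\mathcal F_n\},\qquad w_n=\mathbb E\{\tilde U_n^2\mid\mathcal F_n\},\qquad \gamma_n(\lambda)=\max_{\theta\in\Theta}\{b_n(\theta)-\lambda w_n(\theta)\}.$$

The conditional expectations are taken in $C(\Theta)$. Hence $b_n$ and $w_n$ are continuous, and for an $\mathcal F_n$-measurable point $\vartheta$ the values $b_n(\vartheta)$ and $w_n(\vartheta)$ are the conditional moments of $\tilde U_n(\vartheta)$. Since $U_n(\theta^\circ)=0$, we have $\gamma_n(\lambda)\ge0$. Also, $\gamma_n(\lambda)$ is nonincreasing in $\lambda$.

DEFINITION 2.3. The sequence $\{\Delta_n\}$ satisfies the *drift condition* if w.p.1 there is a $\lambda>0$, possibly random, such that $\sum_n\gamma_n(\lambda)<\infty$.

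THEOREM 2.1. *Consider the following assumptions on a sequence $\{\theta_n\}$.*

(i) *It is generated by an algorithm that is closed at $f$ and has the descent function $\Delta$ with respect to $f$ and a closed set $S$. Moreover, w.p.1, $f_n\to f$ and the states stay in a compact subset of $Z$.*

(ii) *It is a descent sequence for approximations $\{\Delta_n\}$ that satisfy the drift condition.*

*Then w.p.1:*

(a) *Under* (i), *the interval $[\liminf\Delta(\theta_n),\limsup\Delta(\theta_n)]$ is contained in $\Delta(S)$.*

(b) *Under* (ii), *$\Delta(\theta_n)$ converges and $\sum_n|d_n|<\infty$.*

(c) *Under* (i) *and* (ii), *$\operatorname{dist}(\theta_n,S)\to0$.*

PROOF. We begin with (a), arguing along a fixed sample path. Given indices $n_k\to\infty$, a diagonal argument yields a subsequence along which $z_{n_k+j}$ converges to some $z^j$ for every $j\ge0$. By closedness, $\{z^j\}$ is an orbit. In particular,

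$$\limsup_{n\to\infty}\,[\Delta(\theta_{n+1})-\Delta(\theta_n)]\le0.\tag{2.1}$$

If $\Delta(\theta_n)$ converges, then $\Delta$ is constant along every such orbit, so every accumulation point of $\{\theta_n\}$ lies in $S$. This proves (a) in the convergent case, and it shows that (c) follows from (b).

Otherwise, take $t<t'$ strictly between the lower and upper limits. There are indices $n_k<n_k'$, with $n_k\to\infty$, such that

$$\Delta(\theta_{n_k})\le t,\qquad \Delta(\theta_j)>t\ \text{ for } n_k<j\le n_k',\qquad \Delta(\theta_{n_k'})\ge t'.$$

By (2.1), $n_k'-n_k\to\infty$. A limiting orbit therefore has $\Delta(\theta(z^0))\le t\le\Delta(\theta(z^j))$ for all $j\ge1$. Since $\Delta$ does not increase along an orbit, it is constant and equal to $t$. Hence $t\in\Delta(S)$. The endpoints belong to $\Delta(S)$ because this set is compact.

We turn to (b). It suffices to fix an integer $\lambda\ge1$ and argue on the event $G=\{\sum_n\gamma_n(\lambda)<\infty\}$. Put

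$$\kappa=4\lambda,\qquad \xi_n=U_n(\theta_{n+1})\mathbf 1\{\|U_n\|\le1/\kappa\},\qquad p_n=P\{\|U_n\|>1/\kappa\mid\mathcal F_n\}.$$

The events $\{\|U_n\|>1/\kappa\}$ occur finitely often. By Lévy's conditional Borel–Cantelli lemma, $\sum_np_n<\infty$ w.p.1. Thus $c_n=\gamma_n(\lambda)+(1+\lambda)p_n$ is summable on $G$. As $\theta_{n+1}$ is $\mathcal F_n$-measurable, we have $\mathbb E\{\xi_n-\lambda\xi_n^2\mid\mathcal F_n\}\le c_n$. The inequality $e^{-y}\ge1-y+y^2/4$, valid for $|y|\le1$, then gives

$$\mathbb E\{e^{-\kappa\xi_n}\mid\mathcal F_n\}\ge1-\kappa c_n.\tag{2.2}$$

Let $V_n=\sum_{j<n}(\xi_j-d_j^+)$. We have the identity

$$\bar\Delta_{n+1}(\theta_{n+1})-\bar\Delta_n(\theta_n)=U_n(\theta_{n+1})-d_n^++d_n^-.$$

Since $\xi_n=U_n(\theta_{n+1})$ for large $n$ and $\sum d_n^-<\infty$, the difference $\bar\Delta_n(\theta_n)-V_n$ converges w.p.1. In particular $\{V_n\}$ is bounded w.p.1, and so is $\{d_n\}$.

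Fix $K>0$, and let $\tau$ be the first $n$ at which one of $|V_n|$, $d_n^+$ and $\sum_{j\le n}c_j$ exceeds $K$. This is a stopping time. Put $Y_n=e^{-\kappa V_n}$. On $\{n<\tau\}$ we have $Y_{n+1}\le e^{2\kappa K+1}$ and, by (2.2),

$$\mathbb E\{Y_{n+1}\mid\mathcal F_n\}\ge Y_ne^{\kappa d_n^+}(1-\kappa c_n)\ge Y_n+\kappa e^{-\kappa K}d_n^+-\kappa e^{2\kappa K}c_n.$$

Consequently

$$Y_{n\wedge\tau}+\sum_{j<n\wedge\tau}\bigl(\kappa e^{2\kappa K}c_j-\kappa e^{-\kappa K}d_j^+\bigr)$$

is a submartingale bounded above by a constant, so it has a finite limit w.p.1. On $\{\tau=\infty\}$ the sequence $Y_n$ is bounded and $\sum c_j$ converges. It follows that $\sum d_j^+<\infty$, and then that $Y_n$ converges. The limit is at least $e^{-\kappa K}$, so $V_n$ converges too.

As $K$ runs through the integers, the events $\{\tau=\infty\}$ cover $G$ up to a null set. Thus $\bar\Delta_n(\theta_n)$ converges on $G$, and by uniform convergence so does $\Delta(\theta_n)$. $\square$

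For the converse we keep the errors $\Delta_n-\Delta$ and add two variables. For $x=(\theta,u,v)$ in $\Theta'=\Theta\times[0,3]\times[0,1]$, let

$$f(x)=u+v,\qquad f_n(x)=f(x)+\Delta_n(\theta)-\Delta(\theta),\qquad S=\{x:v=0\},\tag{2.3}$$

and, for $\phi\in C(\Theta')$,

$$\mathcal A(\phi,x)=\{x'\in\Theta':\phi(x')\le\phi(x)-v\}.$$

This algorithm is Markovian and closed at every $\phi$. It never increases $\phi$, and it decreases $\phi$ strictly outside $S$. For $\phi=f$ and $\phi=f_n$ the set $\mathcal A(\phi,x)$ contains $(\theta,u,0)$.

THEOREM 2.2. *Suppose that, with probability $\pi>0$, the series $\sum_n\gamma_n(\lambda)$ diverges for every $\lambda$. Then for each $\varepsilon>0$ there is a nonanticipative sequence $x_{n+1}\in\mathcal A(f_n,x_n)$ that, with probability at least $\pi-\varepsilon$, visits both $(\theta^\circ,1,0)$ and $(\theta^\circ,1,1)$ infinitely often. On that event $f(x_n)$ does not converge, and $\{x_n\}$ has an accumulation point outside $S$.*

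PROOF. Let $e_n=\bar\Delta_n-\Delta+\Delta(\theta^\circ)$, so that $e_n(\theta^\circ)=0$ and $e_{n+1}-e_n=U_n$. Subtracting a constant from $f_n$ does not affect $\mathcal A$, so we may take $f_n(x)=e_n(\theta)+u+v$. Choose $n_0$ such that the event

$$H=\{\|e_n\|\le1/4\text{ for all }n\ge n_0\}$$

has probability at least $1-\varepsilon/2$. Put $\lambda_k=24\cdot2^k/\varepsilon$.

Set $x_n=(\theta^\circ,1,0)$ for $n\le n_0$. From time $n_0$ the sequence proceeds in rounds $k=1,2,\dots$, each starting at this point. At time $n$ in round $k$, write $\ell_n=f_n(x_n)$ and apply the first of the following rules that is applicable.

(1) If $\|e_n\|>1/4$ or $\ell_n\le1/2$, remain at $x_n$ forever.

(2) If $\ell_n\ge2$, put $x_{n+1}=(\theta^\circ,1,1)$ and $x_{n+2}=(\theta^\circ,1,0)$, and start the next round at time $n+2$.

(3) Otherwise, choose an $\mathcal F_n$-measurable maximizer $\vartheta_n$ of $b_n-\lambda_kw_n$, and put $x_{n+1}=(\vartheta_n,\ \ell_n-e_n(\vartheta_n),\ 0)$.

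All these moves are allowed by $\mathcal A$. In rule (3), the second coordinate lies in $(1/4,9/4)$, we have $f_n(x_{n+1})=\ell_n$, and $\ell_{n+1}=\ell_n+U_n(\vartheta_n)$. Moreover, since $\gamma_n(\lambda_k)\ge0$,

$$\max\{\gamma_n(\lambda_k),\,\lambda_kw_n(\vartheta_n)\}\le b_n(\vartheta_n)\le1.\tag{2.4}$$

Fix $k$. Let $I_j=1$ if rule (3) is applied at time $j$ in round $k$ and the sum of $b_i(\vartheta_i)$ over the earlier steps of this round is less than $2$. Let $I_j=0$ otherwise. Then $I_j$ is $\mathcal F_j$-measurable. Define

$$T_n=\sum_{j<n}I_jb_j(\vartheta_j),\qquad X_n=\sum_{j<n}I_j\bigl(\tilde U_j(\vartheta_j)-b_j(\vartheta_j)\bigr).$$

We have $0\le T_n\le3$. By (2.4), the martingale $X_n$ satisfies $\mathbb EX_n^2\le3/\lambda_k$. Doob's inequality gives

$$P\{\sup_n|X_n|\ge1/2\}\le12/\lambda_k=2^{-k}\varepsilon/2.$$

Consider a sample path in $H$ on which round $k$ starts, $\sup_n|X_n|<1/2$, and $\sum_n\gamma_n(\lambda_k)=\infty$. On $H$ we have $U_n=\tilde U_n$ for $n\ge n_0$. Hence, during the round and up to the first time that $T_n\ge2$,

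$$\ell_n=1+T_n+X_n>1/2,$$

so rule (1) is not applied. By (2.4), $T_n$ cannot stay below $2$ while the round continues forever. Once $T_n\ge2$ we have $\ell_n>2$. The round therefore ends by rule (2). Summing the exceptional probabilities over $k$, we find that all rounds are completed with probability at least $\pi-\varepsilon$. $\square$

Together the two theorems show that the drift condition survives adaptive subsampling.

COROLLARY 2.1. *Suppose that $\{\Delta_N\}$ satisfies the drift condition for a filtration $\{\mathcal G_N\}$. Let $1\le M(1)\le M(2)\le\cdots$ be finite stopping times tending to infinity. Then $\{\Delta_{M(n)}\}$ satisfies the drift condition for $\{\mathcal G_{M(n)}\}$.*

PROOF. Let $f_N$ be given by (2.3). If the assertion fails, Theorem 2.2 provides a nonanticipative sequence $\{x_n\}$ for $\{f_{M(n)}\}$ with $d_n\ge0$, and with $d_n\ge1$ infinitely often with positive probability. Put $\nu(N)=\#\{n:M(n)\le N\}$ and $y_{N+1}=x_{\nu(N)+1}$ for $N\ge0$. Then $y_{N+1}$ is $\mathcal G_N$-measurable for $N\ge1$, and

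$$f_N(y_N)-f_N(y_{N+1})=\sum_{n:\,M(n)=N}d_n\ge0.$$

Thus $\{y_N\}$ is a descent sequence for $\{f_N\}$. These functions have the same normalized increments as $\{\Delta_N\}$, so they satisfy the drift condition on $\Theta'$. Theorem 2.1(b) gives $\sum_nd_n<\infty$ w.p.1, a contradiction. $\square$

REMARKS. (a). Theorem 2.1(a) contains (1.1). Statements of this kind are known from the work on the Sard condition cited in §1, and we include it to make the comparison complete. The new content is the exact criterion given by parts (b) and (c) with Theorem 2.2.

(b). The drift condition does not depend on $\theta^\circ$. If it holds for one reference point, Theorem 2.1(b) excludes the sequences that Theorem 2.2 would produce from another.

(c). The term $\lambda w_n$ cannot be dropped from the criterion. Let $\Theta=\{0\}\cup\{1/j:j\ge1\}$, $\theta^\circ=0$ and $\Delta=0$, and let $\sigma_j$ be independent random signs, with $\sigma_j$ revealed at time $j+1$. Put $\Delta_n(1/j)=j^{-1/2}\sigma_j+1/j$ if $2^r\le j<n\le2^{r+1}$ for some integer $r\ge0$, and let $\Delta_n$ vanish elsewhere. If $n$ is not a power of two, then $U_n$ is supported at $1/n$, where $b_n=1/n\le w_n$. If $n$ is a power of two, then $\|U_n\|=O(n^{-1/2})$. Hence $\sum\gamma_n(1)<\infty$, although $\sum\max_\theta b_n(\theta)=\infty$.

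## 3. The drift of sample averages.

Let $\zeta_1,\zeta_2,\dots$ be iid copies of $\zeta$, adapted to a filtration $\{\mathcal G_N\}$, with $\zeta_{N+1}$ independent of $\mathcal G_N$. Let $g(\theta,\zeta)\in\mathbb R^p$ be continuous in $\theta$ and measurable in $\zeta$. Assume that $|g(\theta,\zeta)|\le k(\zeta)$ for all $\theta$, where $k\ge1$ is integrable. Put

$$F_N(\theta)=\frac1N\sum_{i=1}^Ng(\theta,\zeta_i),\qquad F(\theta)=\mathbb E\,g(\theta,\zeta),\qquad m_N(\theta)=\mathbb E\bigl\{g(\theta,\zeta)\mathbf 1\{k\le N\}\bigr\}.$$

Under these assumptions $F$ is continuous and $\|F_N-F\|\to0$ w.p.1 (see Shapiro and Wardi, 1996, Proposition 3.1).

We consider $\Delta_N=\Phi\circ F_N$ and $\Delta=\Phi\circ F$, where $\Phi:\mathbb R^p\to\mathbb R$ is continuous, and twice continuously differentiable near $F(\Theta)$. Ordinary averages correspond to $p=1$ and $\Phi(y)=y$. Other choices cover ratio estimators and smooth functions of several expectations. For large $N$ define

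$$H_N(\theta)=\frac{\nabla\Phi(F_N(\theta))^T\bigl(m_N(\theta)-F_N(\theta)\bigr)}{N+1}.$$

LEMMA 3.1. *The sequence $\{\Delta_N\}$ satisfies the drift condition if and only if the series $\sum_N\max_\theta\{H_N(\theta)-H_N(\theta^\circ)\}$ converges w.p.1.*

PROOF. Choose $C$ and $\rho\in(0,1)$ with $4C\rho\le1$ such that, on the closed $3\rho$-neighborhood of $F(\Theta)$, the first two derivatives of $\Phi$ exist and are bounded by $C$. W.p.1, for large $N$ we have $\|F_N-F\|\le\rho$ and $\|F_N\|\le\rho N$. We work on this $\mathcal G_N$-measurable event. Let

$$D_N=F_{N+1}-F_N=\frac{g(\cdot,\zeta_{N+1})-F_N}{N+1},\qquad E_N=\{k(\zeta_{N+1})\le\rho N\}.$$

On $E_N$ we have $\|D_N\|\le2\rho$. Hence $\|U_N\|\le4C\rho\le1$ and, uniformly in $\theta$,

$$\Delta_{N+1}-\Delta_N=\nabla\Phi(F_N)^TD_N+O(\|D_N\|^2).$$

Outside $E_N$ we use only $\|\tilde U_N\|\le1$. Put

$$\varepsilon_N=P\{k>\rho N\}+N^{-2}\,\mathbb E\bigl\{k^2\mathbf 1\{k\le N\}\bigr\}.$$

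This sequence is summable because $\mathbb Ek<\infty$. Using $\mathbb E\{k\mathbf 1\{\rho N<k\le N\}\}\le NP\{k>\rho N\}$, we obtain

$$\mathbb E\{D_N\mathbf 1_{E_N}\mid\mathcal G_N\}=\frac{m_N-F_N}{N+1}+O(\varepsilon_N),\qquad \mathbb E\{\|D_N\|^2\mathbf 1_{E_N}\mid\mathcal G_N\}=O(\varepsilon_N).$$

Therefore $b_N=H_N-H_N(\theta^\circ)+O(\varepsilon_N)$ and $w_N=O(\varepsilon_N)$, uniformly in $\theta$. The assertion follows. $\square$

It is thus enough to prove that $\sum_N\|F_N-m_N\|/N<\infty$. Closely related series of partial sums were studied by Li, Qi and Rosalsky (2011). We give a direct argument.

THEOREM 3.1. *Suppose that:*

(i) *There is a nondecreasing function $\omega$ such that $|g(\theta,\zeta)-g(\theta',\zeta)|\le k(\zeta)\,\omega(\|\theta-\theta'\|)$ for all $\theta,\theta'\in\Theta$.*

(ii) $\mathbb E\{k\log\log(3+k)\}<\infty$.

(iii) $\displaystyle\int_0^{1/2}\frac{\omega(t)}{t\log(1/t)}\,dt<\infty$.

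*Then $\{\Delta_{M(n)}\}$ satisfies the drift condition for every nondecreasing sequence of finite stopping times $M(n)\ge1$ tending to infinity.*

Assumption (iii) holds for Lipschitz and Hölder moduli, and even for $\omega(t)=(\log\log(1/t))^{-1-\delta}$ near zero, with $\delta>0$.

PROOF. By Corollary 2.1 and Lemma 3.1 it suffices to show that $\sum_N\|F_N-m_N\|/N<\infty$ w.p.1. We may treat each component separately, so let $p=1$. Below, $C$ denotes constants independent of $j$ and $N$.

For $j\ge0$, let $\Xi_j=\{2^{j-1}<k\le2^j\}$, $\pi_j=P(\Xi_j)$ and $a_j=2^j\pi_j$. We ignore levels with $\pi_j=0$. Put $g_j=g\mathbf 1_{\Xi_j}$ and

$$R_{N,j}=\Bigl\|\frac1N\sum_{i=1}^Ng_j(\cdot,\zeta_i)-\mathbb E\,g_j(\cdot,\zeta)\Bigr\|.$$

Since $k$ is integrable, w.p.1 we have $\max_{i\le N}k(\zeta_i)\le N/2$ for large $N$. For such $N$,

$$\|F_N-m_N\|\le\sum_{j:\,2^j\le N}R_{N,j}+NP\{k>N/2\}.$$

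The last term, divided by $N$, is summable. It remains to prove that

$$\sum_j\sum_{N\ge2^j}\frac{\mathbb ER_{N,j}}N<\infty.\tag{3.1}$$

Clearly $\mathbb ER_{N,j}\le2a_j$. For a second bound, the symmetrization inequality (van der Vaart and Wellner, 1996, Lemma 2.3.1) gives

$$\mathbb ER_{N,j}\le\frac2N\,\mathbb E\Bigl\|\sum_{i=1}^N\sigma_ig_j(\cdot,\zeta_i)\Bigr\|,$$

where the $\sigma_i$ are independent random signs. For $\delta\le1/e$, take a $\delta$-net in $\Theta$ with $K\le(C/\delta)^m$ points. Let $\nu$ be the number of $i\le N$ with $\zeta_i\in\Xi_j$. Conditionally on the sample, (i) and the maximal inequality for finitely many sub-Gaussian variables bound the expected norm by

$$2^j\bigl(\nu\,\omega(\delta)+\sqrt{2\nu\log(2K)}\bigr).$$

Since $\mathbb E\nu=N\pi_j$, Jensen's inequality yields

$$\mathbb ER_{N,j}\le Ca_j\Bigl(\omega(\delta)+\sqrt{\log(1/\delta)/(N\pi_j)}\Bigr).$$

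When $x=N\pi_j\ge1$, choose $\delta=e^{-\sqrt x}$. Then $\mathbb ER_{N,j}\le Ca_j\eta(N\pi_j)$, where $\eta(x)=\omega(e^{-\sqrt x})+x^{-1/4}$. The function $\eta$ is nonincreasing, and the substitution $t=e^{-\sqrt x}$ shows that $\int_1^\infty\eta(x)\,dx/x<\infty$ by (iii).

Using the first bound for $2^j\le N<1/\pi_j$ and the second for $N\ge1/\pi_j$, we get

$$\sum_{N\ge2^j}\frac{\mathbb ER_{N,j}}N\le Ca_j\bigl(1+\log^+(1/a_j)\bigr).$$

Distinguishing whether $a_j\ge(j+2)^{-2}$ or not, we have

$$a_j\log^+(1/a_j)\le2a_j\log(j+2)+4(j+2)^{-3/2}.$$

Finally, $\sum_ja_j\log(j+2)<\infty$ by (ii). This proves (3.1). $\square$

Neither (ii) nor (iii) can be relaxed, even for ordinary averages with $M(n)=n$. In particular, the assumptions of the uniform law of large numbers do not suffice.

PROPOSITION 3.1. (a) *Let $\Psi$ be positive and nondecreasing on $[0,\infty)$, with $\Psi(x)/\log\log x\to0$ as $x\to\infty$. There is a symmetric $\zeta$ with $\mathbb E\{|\zeta|\Psi(|\zeta|)\}<\infty$ such that the averages of $g(\theta,\zeta)=\theta\zeta$ on $[-1,1]$ violate the drift condition.*

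(b) *Let $\omega:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $\omega(0)=0$. If the integral in* (iii) *diverges, there is a function $g$ on $[0,1]$ satisfying* (i) *with $k=2$ whose averages violate the drift condition.*

PROOF. In both examples $\theta^\circ=0$, $g(0,\zeta)=0$ and $m_N=0$. By Lemma 3.1 we must show that, with positive probability,

$$\sum_N\frac{\max_\theta\{-F_N(\theta)\}}{N+1}=\infty.\tag{3.2}$$

(a) Choose integers $J_1\ge3$ and $J_{r+1}\ge2J_r$ such that $\Psi(2^{2J_r})\le2^{-r}\log J_r$. Put $a_j=1/(J_r\log J_r)$ for $J_r\le j<2J_r$, and $a_j=0$ otherwise. Let $\zeta$ be symmetric with $P\{|\zeta|=2^j\}=a_j2^{-j}$ and the remaining mass at zero. Take $k=\max\{1,|\zeta|\}$. Then

$$\mathbb E\{|\zeta|\Psi(|\zeta|)\}\le1,\qquad \sum_ja_j\log(1/a_j)=\infty,$$

and $P\{|\zeta|\ge2^j\}\le2a_j2^{-j}$ whenever $a_j>0$.

Let $Z_t=\max\{|\zeta_i|:2^{t-1}<i\le2^t\}$. Suppose that $a_j>0$ and $j\le t\le j+\log_2(1/a_j)-1$. Then $2^{t-1}P\{|\zeta|\ge2^j\}\le1/2$. By considering the event that exactly one observation in the block has modulus $2^j$ and the others are smaller, we get $P\{Z_t=2^j\}\ge2^{t-j-2}a_j$. Hence

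$$\sum_t\mathbb E\min\{1,2^{-t}Z_t\}\ge\frac14\sum_{j:\,a_j>0}a_j\lfloor\log_2(1/a_j)\rfloor=\infty.$$

The $Z_t$ are independent, so $\sum_t2^{-t}Z_t=\infty$ w.p.1. Consequently the numbers $c_N=\max_{i\le N}|\zeta_i|/(N(N+1))$ have a divergent sum w.p.1.

Now condition on all the moduli $|\zeta_i|$. The $N$th term of (3.2) is $X_N=|\zeta_1+\dots+\zeta_N|/(N(N+1))$. Reversing the sign of the largest summand shows that $X_N\ge c_N$ with conditional probability at least $1/2$. If an event $E=\{\sum X_N\le K\}$ had conditional probability $1/2+\delta$ with $\delta>0$, we would obtain

$$K\ge\mathbb E\Bigl\{\mathbf 1_E\sum_NX_N\Bigr\}\ge\delta\sum_Nc_N=\infty.$$

Thus (3.2) holds with probability at least $1/2$.

(b) For $t\ge1$, divide $[2^{-t},2^{1-t}]$ into $4^{2^t}$ equal intervals. Their half-length $\delta_t$ is at least $2^{-2^{t+2}}$. Let $\zeta=(\zeta_J)$ consist of independent random signs, one for each of these intervals $J$, and put

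$$g(\theta,\zeta)=\zeta_J\,\omega(\operatorname{dist}(\theta,\partial J)),\qquad\theta\in J.$$

Since $\omega$ is subadditive and nondecreasing, (i) holds with $k=2$.

With probability at least $1-\exp(-2^{2^t})$, some interval at level $t$ has a negative sign in each of the first $2^t$ observations. By the Borel–Cantelli lemma this happens for all large $t$. The terms of (3.2) with $2^{t-1}<N\le2^t$ then sum to at least $\omega(\delta_t)/3$. The measure $ds/(s\log(1/s))$ gives mass $\log2$ to each interval $[2^{-2^{t+1}},2^{-2^t}]$. Divergence of the integral therefore implies $\sum_t\omega(2^{-2^t})=\infty$, and (3.2) follows. $\square$

REMARK. Smoothness of $\Phi$ also matters. Take $\Theta=[-2,2]$, $\theta^\circ=2$, $g(\theta,\zeta)=\theta-\zeta$ with $\zeta$ a random sign, and $\Phi(y)=|y|$. At the sample mean $\theta=\bar\zeta_N$, for $N\ge3$, we have $b_N=(1-\bar\zeta_N)/(N+1)$ and $w_N=O(N^{-2})$. The drift condition therefore fails. Nonsmooth outer functions are treated by Liu, Cui and Pang (2022), who require sample sizes that grow superlinearly.

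## 4. Applications and a counterexample.

In the first two applications, $g(\theta,\zeta)$ is real-valued and defined for all $\theta\in\mathbb R^m$. We put $f=F$ and $f_n=F_{M(n)}$, with sample sizes as in Theorem 3.1. The point $\theta_1$ is deterministic, and $\theta_{n+1}$ is $\mathcal G_{M(n)}$-measurable. We assume:

(A) $\mathbb E|g(0,\zeta)|<\infty$, and on each ball $g(\cdot,\zeta)$ has a Lipschitz constant $k(\zeta)$ with $\mathbb E\{k\log\log(3+k)\}<\infty$.

Theorem 3.1 then applies to $g(\theta,\zeta)-g(0,\zeta)$ on each ball. Suppose that $d_n=f_n(\theta_n)-f_n(\theta_{n+1})\ge0$ for all $n$. Freezing the iterates just before they leave a given ball produces a descent sequence in that ball. Letting the radius run through the integers, Theorem 2.1(b) shows that, w.p.1 on the event that $\{\theta_n\}$ is bounded,

$$f(\theta_n)\text{ converges},\qquad\sum_nd_n<\infty.\tag{4.1}$$

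We also use the following result of Shapiro (1989), stated in Shapiro and Wardi (1996, Proposition 3.2). Suppose that (A) holds and that, for each fixed $\theta$, the Clarke generalized gradient $\partial g(\theta,\zeta)$ is a singleton w.p.1. Then $f$ is continuously differentiable and, w.p.1, on every ball $B$,

$$\sup_{\theta\in B}\ \sup_{h\in\partial f_n(\theta)}\|h-\nabla f(\theta)\|\to0.\tag{4.2}$$

PROPOSITION 4.1. *Suppose that:*

(i) *Assumption* (A) *holds, and for each fixed $\theta$ the set $\partial g(\theta,\zeta)$ is a singleton w.p.1.*

(ii) *For some $c>0$ and some $h_n\in\partial f_n(\theta_n)$,*
$$d_n\ge c\max_{0\le t\le1}\{f_n(\theta_n)-f_n(\theta_n-th_n)\}.$$

*Then, w.p.1 on the event that $\{\theta_n\}$ is bounded, $f(\theta_n)$ converges and $\nabla f(\theta_n)\to0$.*

PROOF. By (4.1), $f(\theta_n)$ converges and $d_n\to0$. Let a subsequence of $\{\theta_n\}$ converge to $\theta$. Along it, $h_n\to\nabla f(\theta)$ by (4.2). Passing to the limit in (ii) gives $f(\theta-t\nabla f(\theta))\ge f(\theta)$ for all $t\in[0,1]$. Hence $\nabla f(\theta)=0$. $\square$

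Assumption (ii) covers steepest descent with exact line search, as well as any method that achieves a fixed fraction of its decrease. At the cost of the $\log\log$ factor in (A), this gives convergence to the stationary set without the assumption of Shapiro and Wardi (1996, Proposition 4.2) that all stationary points are optimal.

We next consider the BFGS method, whose memory is a matrix that need not stay bounded. Fix $0<c_1<c_2<1$ and a positive definite $B_1$.

ALGORITHM 4.1. Given $\theta_n$ and $B_n$, put $h_n=\nabla f_n(\theta_n)$. If $h_n=0$, leave $\theta_n$ and $B_n$ unchanged. Otherwise:

(1) Put $s_n=-t_nB_n^{-1}h_n$ and $\theta_{n+1}=\theta_n+s_n$, where $t_n>0$ satisfies the Wolfe conditions
$$f_n(\theta_{n+1})\le f_n(\theta_n)+c_1h_n^Ts_n,\qquad\nabla f_n(\theta_{n+1})^Ts_n\ge c_2h_n^Ts_n.$$

(2) Put $y_n=\nabla f_n(\theta_{n+1})-h_n$ and
$$B_{n+1}=B_n-\frac{B_ns_ns_n^TB_n}{s_n^TB_ns_n}+\frac{y_ny_n^T}{y_n^Ts_n}.$$

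The update preserves positive definiteness and satisfies

$$B_{n+1}s_n=y_n,\qquad\det B_{n+1}=\det B_n\,\frac{y_n^Ts_n}{s_n^TB_ns_n}.\tag{4.3}$$

PROPOSITION 4.2. *Consider Algorithm 4.1, and suppose that:*

(i) *Assumption* (A) *holds, and $g(\cdot,\zeta)$ is convex with a gradient that is Lipschitz on $\mathbb R^m$ with an integrable constant $L(\zeta)$.*

(ii) *The stepsizes in step* (1) *exist.*

*Then, w.p.1 on the event that $\{\theta_n\}$ is bounded, $f(\theta_n)\to\min f$, and every accumulation point minimizes $f$.*

PROOF. We combine (4.1) with the trace and determinant argument of Powell (1976), in the form given by Byrd and Nocedal (1989). The function $\psi(B)=\operatorname{tr}B-\log\det B$ is positive on positive definite matrices. By the law of large numbers, the Lipschitz constants of the $\nabla f_n$ have a finite bound $\bar L$ w.p.1. Convexity then gives $\|y_n\|^2\le\bar L\,y_n^Ts_n$.

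Suppose that $\|h_n\|\ge\varepsilon>0$ for all large $n$, and let $q_n=-h_n^Ts_n>0$. We have $B_ns_n=-t_nh_n$ and $s_n^TB_ns_n=t_nq_n$. The Wolfe conditions give $y_n^Ts_n\ge(1-c_2)q_n$ and $q_n\le d_n/c_1$, so $q_n\to0$. By (4.3),

$$\begin{aligned}\psi(B_{n+1})-\psi(B_n)&\le\bar L-\frac{t_n\|h_n\|^2}{q_n}+\log t_n-\log(1-c_2)\\&\le\bar L-\log(1-c_2)+\log\frac{q_n}{\|h_n\|^2}.\end{aligned}$$

The right-hand side tends to $-\infty$, which contradicts $\psi>0$. Hence $\liminf\|h_n\|=0$. By (4.2), some accumulation point is stationary, and so minimizes the convex function $f$. Since $f(\theta_n)$ converges by (4.1), its limit is $\min f$. $\square$

The last step needed convergence of the values. The following deterministic example shows that $f_n\to f$ cannot supply it, so that (1.1) does not extend to BFGS. Unlike the example of Dai (2002), which uses one nonconvex function, it involves only well-conditioned quadratics.

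PROPOSITION 4.3. *There are functions $f_n(\theta)=\frac12(\theta-\beta_n)^TQ_n(\theta-\beta_n)$ on $\mathbb R^2$, with positive definite $Q_n\to I$ and $\beta_n\to0$, for which Algorithm 4.1 with exact line searches, started at $\theta_1=0$ and $B_1=I$, generates a bounded sequence with $\limsup\|\theta_n\|\ge1$.*

On quadratics, exact line searches satisfy the Wolfe conditions whenever $c_1\le1/2$.

PROOF. Fix $a\in(0,1/10)$. We construct a finite run that starts and ends at $(\theta,B)=(0,I)$ and uses only $\|Q_n-I\|\le a$ and $\|\beta_n\|\le3a$. Its iterates have norm at most $2$, and one of them has norm at least $1$. Concatenating such runs with $a\to0$ proves the proposition.

We use two observations. First, given $\theta$, $B$ and $Q$, any step $s\ne0$ is produced by the center

$$\beta=\theta+\frac{s^TQs}{s^TBs}\,Q^{-1}Bs.$$

This center tends to $\theta$ as $s\to0$, while the matrix update depends only on $Q$, $B$ and the direction of $s$. Second, if $Q=I$ and $s$ is an eigenvector of $B$, then $\beta=\theta+s$, and the update simply replaces the corresponding eigenvalue by $1$.

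*Making $B$ ill-conditioned.* Let $B=\tau\tau^T+\Lambda\nu\nu^T$, where $\tau,\nu$ are orthonormal and $\Lambda\ge1$. A step along $\tau$ with $Q=I+a(\tau\nu^T+\nu\tau^T)$ produces the matrix

$$\Lambda\nu\nu^T+(\tau+a\nu)(\tau+a\nu)^T,$$

whose larger eigenvalue is at least $\Lambda+a^2$. A step with $Q=I$ along the other eigenvector restores the original form, with new $\tau,\nu$ and with $\Lambda$ increased by at least $a^2$. Starting from $I$, finitely many such steps therefore give $B=\tau\tau^T+r_0^{-1}\nu\nu^T$, with $r_0$ as small as we wish. The final vectors $\tau,\nu$ do not depend on the positions or the lengths of the steps.

Precede these steps by a move from $0$ to $2a\nu$ with $Q=I$, which leaves $B=I$. Make them so short that all iterates and centers stay within $a$ of $2a\nu$. Finish, if necessary, with a step along $\tau$ with $Q=I$ that cancels the $\tau$-coordinate. We arrive at $\theta=G_0\nu$, with $a\le G_0\le3a$.

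*Climbing.* From now on $Q=I$. Suppose that $\theta=G\nu+x\tau$ and $B=\tau\tau^T+r^{-1}\nu\nu^T$, and use the center $c\tau$ with $c\ne x$. The search direction is $(c-x)\tau-rG\nu$. Define $\varphi\in(-\pi/2,\pi/2)$ by $\tan\varphi=rG/(c-x)$, and put

$$\tau'=\tau\cos\varphi-\nu\sin\varphi,\qquad\nu'=\tau\sin\varphi+\nu\cos\varphi.$$

The step is parallel to $\tau'$. By (4.3) and exact minimization, the new pair $(\theta,B)$ has the same form in the basis $\tau',\nu'$, with

$$G'=G\cos\varphi+x\sin\varphi,\qquad x'=c\cos\varphi,\qquad r'=r+(1-r)\sin^2\varphi.$$

Starting from $x=0$, perform a cycle of three steps with $c=2a,\ 3a,\ 0$. The cycle ends with $x=0$. Let $r\to0$, uniformly in $G\in[a,1]$ and with constants depending only on $a$. Up to errors $O(r^2)$, the three angles are $rG/(2a)$, $rG/a$ and $-rG/(3a)$, and the values of $x$ before the three steps are $0$, $2a$ and $3a$. The cycle therefore yields

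$$G_+=G+(0+2-1)rG+O(r^2),\qquad r\le r_+=r+O(r^2).$$

Hence there are $r_*\in(0,1)$ and $C>0$, depending only on $a$, such that for $r\le r_*$ and $a\le G\le1$ all iterates of the cycle have norm at most $2$, and

$$G_+\ge Ge^{r/2},\qquad r\le r_+\le re^{Cr}.$$

In particular, $rG^{-2C}$ does not increase. Take $r_0\le r_*a^{2C}$ in the first stage. Then $r_0\le r\le r_*$ as long as $G\le1$, and every cycle increases $\log G$ by at least $r_0/2$. After finitely many cycles we have $G>1$.

*Returning.* Now $\theta=G\nu$. One step with $Q=I$ and $\beta=0$ moves along the eigenvector $\nu$ to the origin and restores $B=I$. $\square$

## 5. Conclusions and open questions.

Convergence of the approximations confines the limiting values of a closed descent algorithm with compact states to $\Delta(S)$. The drift condition is exactly what is needed to guarantee more, across all descent sequences and all problems with the given errors. It gives convergence of the values with arbitrary memory, and Zangwill's conclusion for closed algorithms with compact states. Cumulative iid averages satisfy it under sharp moment and continuity assumptions, for all adaptive sample sizes tending to infinity.

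Several questions remain. A constant stepsize applied to nondifferentiable sample functions need not produce a descent sequence, and for that method our results add nothing to Theorem 2.1(a). We have verified the drift condition only for averages of independent observations, although Theorems 2.1 and 2.2 allow dependent simulation output. We have also not analyzed bundle methods that retain cuts from earlier approximations. For those that descend on the current approximation, (4.1) reduces the convex problem to showing that one accumulation point is optimal.
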